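# Structured Strong Lottery Tickets in Pre-Norm Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the strong lottery ticket hypothesis for transformers with normalisation layers, when an attention layer and its MLP may only be removed together. We prove that a pre-norm transformer with Gaussian weights and residual scaling $L^{-1/2}$ contains an $\varepsilon$-approximation of every sufficiently small transformer as a subsequence of its $L$ blocks. The required width and depth are polynomial in $1/\varepsilon$ and in the size, weight norms and Lipschitz constants of the target. The approximation is uniform over inputs of every length, with or without causal masking, and the subsequence is found in polynomial time. Earlier results for transformers prune individual weights and exclude normalisation. In our construction, each softmax layer of the target is evaluated by a single random block, whose output is far smaller than the noise from the surrounding blocks. We show that this noise lies close to a subspace whose dimension does not depend on the number of tokens, and that later blocks can be selected to erase it.

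## 1 Introduction

Large language models are often compressed by deleting whole blocks [6, 10], which saves computation without requiring sparse arithmetic. It is therefore natural to ask how much can be computed through the choice of blocks alone. The strong lottery ticket hypothesis (SLTH) [8, 17] is the extreme form of this question: a large enough random network should contain a subnetwork that approximates any given target, without training.

For transformers, the hypothesis has been proved only when individual weights may be removed and normalisation is omitted [14]. This paper lifts both restrictions. Our main result, Theorem 6, shows that deleting whole blocks suffices, at a polynomial cost that is independent of the number of tokens. One might expect attention to prevent this. Every retained block brings its own random softmax heads, these act on contexts of unbounded length, and none of them is likely to resemble a head of the target.

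### 1.1 Setup

For a sequence $X=(x^1,\dots,x^N)$, write $\|X\|=\max_i\|x^i\|$. Token $i$ attends to a non-empty set $\mathcal N_i\subseteq\{1,\dots,N\}$. These sets are fixed for each $N$ but otherwise arbitrary, so causal and unmasked attention are both included.

Split the rows of matrices $Q,K,V$ into slices $Q_h,K_h,V_h$ of $k$ rows. Then $\Gamma(X)$ denotes the concatenation of the heads

$$
\gamma_h(X)^i=\frac{\sum_{j\in\mathcal N_i}\exp(Q_hx^i\cdot K_hx^j/\sqrt k)\,V_hx^j}{\sum_{j\in\mathcal N_i}\exp(Q_hx^i\cdot K_hx^j/\sqrt k)}. \tag{1}
$$

Let $\sigma(t)=t\Phi(t)$ be the GELU activation, where $\Phi$ is the standard normal distribution function. Let $\rho(x)=\sqrt D\,x/\|x\|$ be RMS normalisation on $\mathbb R^D$, where $k$ divides $D$. A *block* applies the sublayer $X\mapsto X+\alpha\mathcal A(X)$ and then the sublayer $X\mapsto X+\alpha\mathcal M(X)$, where

$$
\mathcal A(X)=O\,\Gamma(\rho(X)),\qquad \mathcal M(X)=U\sigma(W\rho(X)). \tag{2}
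$$

Here $Q,K,V,O\in\mathbb R^{D\times D}$, $W\in\mathbb R^{4D\times D}$ and $U\in\mathbb R^{D\times4D}$.

The random network has $L$ blocks. An input token $x\in\mathbb R^d$ is padded with $D-d$ ones, and the output is read from the first $d$ coordinates. Neither operation depends on the target. For $I\subseteq\{1,\dots,L\}$, the network $\mathcal F_I$ applies only the blocks in $I$, in their original order.

The target $\mathcal F_*$ has $\ell$ blocks of the same form, with width $d$, head dimension $k$ and $\alpha=1$. It uses the normalisation $\rho_*(x)=x/(\varepsilon_0+\|x\|^2/d)^{1/2}$. Learned normalisation gains can be absorbed into its matrices, and absolute positional encodings into its inputs.

### 1.2 Related Work

The SLTH was first proved in [12], for weight pruning of fully connected ReLU networks with polynomial overparameterisation. The overhead was reduced to a logarithmic factor in [13, 15], and residual networks were treated in [1].

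The closest work to ours is [14], which proves the SLTH for multi-head attention and for transformers without normalisation, with an error independent of the sequence length. Its overhead is logarithmic in $1/\varepsilon$. However, it prunes individual weights, and its query and key entries are initialised at a scale that grows with the head dimension.

Less is known about structured pruning. With one hidden layer, neuron pruning is equivalent to a random features model [12], which cannot efficiently approximate even a single neuron [18]. A lower bound of order $1/\varepsilon$ is proved for that architecture in [7], where the expressive power of neuron pruning is described as largely open. On the positive side, [4] finds structured tickets in polynomially larger convolutional networks. We are not aware of a published SLTH for transformers that allows either normalisation or structured pruning.

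Our proof uses several existing ideas.

- Residual layers with independent weights act as a stochastic approximation of a mean ODE [2]. We prescribe this ODE by biased selection, much as [12] selects neurons to realise a random features model. Control by random vector fields was studied for finite interpolation in [3].
- To obtain concentration uniformly over contexts, we use linearity in products of the token distribution to reduce a supremum over measures to Dirac masses, as in [9].
- Frozen random transformers can be steered through continuous inputs, such as trained embeddings [19] or soft prompts [11]. Our encoding step uses the same kind of freedom, but has to produce the encoding by pruning.

### 1.3 Our Contributions

- Theorem 6 proves the SLTH for pre-norm transformers under block pruning, with polynomial overhead and a polynomial-time selection rule. Deleting a block amounts to deleting all of its heads and neurons. The theorem therefore also covers head and neuron pruning, as well as weight pruning.
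- The cost is polynomial, rather than exponential, in the size of the target's attention logits. Sharp attention patterns are thus included.
- Lemma 2 shows that a stack of random softmax layers sends low-dimensional tokens close to a low-dimensional subspace, simultaneously for all context lengths. This allows us to isolate the output of one block.
- The theorem applies to every residual scaling $\alpha=L^{-a}$ with $0<a<1$. Proposition 7 shows that it fails for $a\ge1$.

Appendix A collects notation and standard estimates.

## 2 Random Attention and its Holomorphic Extension

Fix an integer $\kappa\ge20$. Throughout, $D$ exceeds a threshold depending only on $\kappa$, and

$$
D^{-\kappa}\le\alpha\le D^{-20},\qquad \omega:=D^{1/100}\ge k,\qquad \eta:=D^{-1/4}. \tag{3}
$$

A block maps a constant sequence $(c,\dots,c)$ to a constant sequence. Given a list of blocks and an incoming *centre* $c$, let $c'$ be the resulting outgoing centre. The *centred map* $\Psi$ is defined by $c+\Delta\mapsto c'+\Psi(\Delta)$. It is a composition of maps

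$$
\Delta\mapsto\Delta+\alpha\big(f(\bar c+\Delta)-f(\bar c)\big),\qquad f\in\{\mathcal A,\mathcal M\},
$$

where $\bar c$ is the current centre. For $\tau\in\mathbb C$, we obtain $\Psi_\tau$ by multiplying the attention increments by $\tau$ while leaving the centres unchanged. Thus $\Psi_1=\Psi$ and $\Psi_\tau(0)=0$.

We extend (1) and (2) to complex tokens using the bilinear dot product. For a subspace $\mathcal S\subseteq\mathbb R^D$, define the convex tube

$$
\mathcal U_a(\mathcal S)=\{\Delta\in(\mathbb C^D)^N:\ \|\Delta\|<a\omega,\ \operatorname{dist}(\Delta,\mathcal S)<a\omega^{-2}\}.
$$

A pair $(c,\mathcal S)$ is *admissible* if $\sqrt D/2\le\|c\|\le2\sqrt D$ and $\dim\mathcal S\le\omega/2$. A block is *good* for this pair if:

- its six matrices have norm at most $4$;
- every slice $Q_h,K_h,V_h$ and every row of $W$ has norm at most $3\sqrt{\omega/D}$ when restricted to $\mathcal S+\mathbb Rc$.

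**Lemma 1.** *For a good block, $\mathcal A$ and $\mathcal M$ are holomorphic on $c+\mathcal U_{8\omega}(\mathcal S)$. On $c+\mathcal U_{7\omega}(\mathcal S)$, their norms and Lipschitz constants are at most $D/\omega$. If $\mu_i$ is the empirical measure of $(x^j)_{j\in\mathcal N_i}$, then on this set*

$$
\mathcal A(X)^i=\sum_{n\ge0}\int a_n(x^i,x_0,\dots,x_n)\,d\mu_i^{\otimes(n+1)}(x_0,\dots,x_n). \tag{4}
$$

*Each $a_n$ is linear in $O$, and its norm and Lipschitz constant are at most $2^{-n}D/\omega$.*

**Lemma 2.** *Suppose that, for every $N$, a centred map $\Psi_\tau(\Delta)$ is holomorphic and bounded by $D$ on $\{|\tau|<\omega\}\times\mathcal U_\omega(\mathcal S)$. For every subspace $\mathcal T\supseteq\mathcal S$, there is a subspace $\mathcal T'\supseteq\mathcal S$ with $\dim\mathcal T'\le(2+\dim\mathcal T)^C$ such that*

$$
\operatorname{dist}\big(\Psi(P_{\mathcal T}\Delta),\mathcal T'\big)\le\alpha^2
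$$

*for every $N$ and every real $\Delta\in\mathcal U_1(\mathcal S)$. Here $C$ depends only on $\kappa$.*

## 3 Strong Lottery Tickets in Transformers

**Assumption 1 (Parameter initialisation).** All weights of the random network are independent centred Gaussians. The entries of $U$ have variance $1/(4D)$, and all other entries have variance $1/D$.

**Assumption 2 (Target).** There are $B,\Lambda\ge1$ such that every target matrix has norm at most $B$, and $\varepsilon_0\in[1/B,1]$. For every $j$ and $N$, the composition of the last $j$ target sublayers is $\Lambda$-Lipschitz.

The Lipschitz condition always holds with $\Lambda=(2dB)^{C\ell}$ for an absolute constant $C$. This follows from (F4) in Appendix A, since $\rho_*$ is bounded and Lipschitz.

### 3.1 The Selection Rule

Put $m=D^{14}$ and $s=\alpha D^{11}/2$. A *group* consists of $m$ consecutive blocks. Take an admissible pair $(c,\mathcal S)$, a matrix $M$ with $\|M\|\le s\omega$, and a vector $v$ with $\|v\|\le sD$. Give each block the score

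$$
\psi=\frac{2}{sD^3}\Big(D\operatorname{tr}(U^TMW^T)+\sqrt\pi\,v^TU\mathbf 1\Big). \tag{5}
$$

For a good block, $|\psi|\le C\omega/D\le1$. We delete every block that is not good, and retain each good block independently with probability $(1+\psi)/2$.

**Lemma 3.** *With probability at least $1-2e^{-D}$, the outgoing centre of the pruned group is $c+M\rho(c)+v+O(s/D)$. On the same event, its centred map is holomorphic on $\{|\tau|<\omega\}\times\mathcal U_{6\omega}(\mathcal S)$ for every $N$, and there*

$$
\Psi_\tau(\Delta)=\Delta+M\big(\rho(c+\Delta)-\rho(c)\big)+O(s/D).
$$

A *segment* consists of $11\lceil1/s\rceil$ groups, and hence of at most $44D^3/\alpha$ blocks.

**Lemma 4.** *Let $c,c^+$ have norms in $[0.9\sqrt D,1.1\sqrt D]$, and let $\dim\mathcal S\le\omega/2$. Let $G\in\mathbb R^{D\times D}$ be singular, with $\|G\|\le\lambda$ for some $\lambda\in[1,D^\kappa]$. A segment with incoming centre $c$ can be pruned so that, with probability at least $1-e^{-D/2}$:*

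1. *its outgoing centre is within $1/D$ of $c^+$;*
2. *for every $N$, the map $\Psi_\tau(\Delta)$ is holomorphic on $\{|\tau|<\omega\}\times\mathcal U_{\omega/\lambda}(\mathcal S)$, and $\Psi_\tau-G$ is $\lambda\eta$-Lipschitz in $\Delta$ there.*

### 3.2 Gates

A *gate of size* $q\ge2$ is a map on sequences in $\mathbb R^p$ of the form

$$
\mathcal G(Z)=O_*\Gamma_*(Z)+U_*\sigma(W_*Z),
$$

where $\Gamma_*$ is given by (1) with matrices $Q_*,K_*,V_*$. The dimensions and norms of all six matrices are required to be at most $q$.

We take $p>d$, identify $\mathbb R^p$ with the first $p$ coordinates of $\mathbb R^D$, and write $P$ for the projection onto it. Let $c_0$ consist of $d+1$ zeros followed by ones.

**Lemma 5.** *There is a constant $C_1=C_1(\kappa)$ with the following property. Let $\mathcal G$ be a gate of size $q$, and let $D\ge q^{C_1}$. A run of at most $C_1D^3/\alpha$ blocks can be pruned so that, with probability at least $1-e^{-\omega/4}$, it maps $c_0+\Delta$ to within $D^{-1/5}$ of $c_0+\mathcal G(P\Delta)$. This holds for all $N$ and all real $\Delta$ with $\|\Delta\|\le q$ and $\operatorname{dist}(\Delta,\mathbb R^p)\le D^{-1/5}$.*

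### 3.3 Main Results

**Theorem 6.** *For every integer $\kappa\ge20$, there is a constant $C_2$ such that the following holds under Assumption 1. Let $\varepsilon\in(0,1)$, and suppose that*

$$
D\ge(2d\ell B\Lambda/\varepsilon)^{C_2},\qquad D^{-\kappa}\le\alpha\le D^{-20},\qquad L\ge D^4/\alpha .
$$

*With probability at least $1-\exp(-D^{1/200})$, every target satisfying Assumption 2 admits a set of blocks $I$ such that*

$$
\sup_{N\ge1}\ \sup_{\|X\|\le B}\ \|\mathcal F_I(X)-\mathcal F_*(X)\|\le\varepsilon .
$$

*With the same probability, a randomised algorithm finds $I$ from the weights of the two networks in $D^{C_2}$ operations.*

Operations are counted over the real numbers, with elementary functions, $\Phi$ and standard matrix decompositions available.

**Remark.** For the scaling $\alpha=L^{-1/2}$ used in [16], the hypotheses hold with $L=D^{40}$ and $\kappa=20$. For $\alpha=L^{-a}$ with $0<a<1$, take $L=D^b$ for an integer $b\ge\max\{20/a,4/(1-a)\}$, and $\kappa=\lceil ab\rceil$. The constant $C_2$ given by our proof is very large, so the theorem establishes a polynomial bound rather than a practical method.

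The restriction $a<1$ is necessary.

**Proposition 7.** *Fix $d$, and let $D,L\to\infty$ with $L\le e^{D/4}$ and $\alpha\le1/L$. There is an absolute constant $C_3$ such that, with probability tending to one, every $\mathcal F_I$ is $C_3$-Lipschitz on one-token inputs in the unit ball. In particular, targets with a larger Lipschitz constant on that set cannot be approximated to arbitrary accuracy.*

### 3.4 Sketch Proof

The score (5) biases the MLP weights of the retained blocks so that their mean increment is a prescribed affine function of $\rho(x)$. It does not involve $O$, so the attention increments remain centred. Expansion (4) reduces their uniform concentration to suprema over finitely many tokens. Normalisation hides the direction of the centre from every block, but a constant drift can move the centre. Combining the two kinds of drift gives any singular linear map.

To evaluate a softmax layer, we reserve one block, called the *pivot*. A preceding segment arranges the data so that some of the pivot's random heads receive the desired queries, keys and values. Those heads write the desired output, multiplied by $\alpha$, in random directions. We cannot yet amplify it, because the errors made by the segments are much larger than $\alpha$.

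Consider the hidden states that would arise if those heads wrote nothing. By Lemma 2, they lie within $O(\alpha^2)$ of a small subspace, whatever the context. One segment projects this subspace away. Its own error is smaller by a factor $\eta$ and again lies near a small subspace, which the next segment removes. After a constant number of rounds, almost nothing remains.

These subspaces are chosen independently of the directions in which the pivot writes. Its output is therefore almost orthogonal to them and survives. Two further segments decode and amplify it. Finally, each target sublayer, including its normalisation, is approximated by four gates.

## 4 Conclusion and Future Work

We proved that block pruning of a random pre-norm transformer reproduces any sufficiently small transformer, uniformly over the number of tokens and with polynomial overhead. It remains open whether the logarithmic dependence on $1/\varepsilon$ known for weight pruning [14] can be attained in this setting. Our argument also relies on the common offset in the padded embedding, and it does not cover rotary positional encodings.

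## Appendix A: Background Material

### A.1 Notation & Conventions

Matrices carry the operator norm and act on sequences token by token. We write $P_{\mathcal T}$ for the orthogonal projection onto $\mathcal T$, and $Y^+$ for the pseudoinverse of a matrix $Y$. The quantity $\operatorname{dist}(\Delta,\mathcal S)$ is the largest distance from a token of $\Delta$ to the complex span of $\mathcal S$.

Constants $C$ depend only on $\kappa$ and may change from line to line. A term $O(b)$ has norm at most $Cb$. No event, subspace or constant below depends on $N$ or on the sets $\mathcal N_i$. When the parameters of a group or segment are random, they are independent of its blocks, and Lemmas 3 and 4 are applied conditionally.

### A.2 Standard Estimates

**(F1) Gaussian matrices** [5, Theorem II.13]. Take an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$. Its largest singular value exceeds $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $e^{-t^2/2}$. The same bound holds for its smallest singular value falling below $\sqrt{n_1}-\sqrt{n_2}-t$.

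By a union bound, a block fails to be good for a given admissible pair with probability at most $7De^{-\omega/2}+6e^{-D/2}\le e^{-\omega/3}$.

**(F2) Cauchy's estimate.** A holomorphic map bounded by $b$ on the $r$-neighbourhood of a convex set is $b/r$-Lipschitz on that set. This holds for any norm, by restriction to complex lines. Note that $\mathcal U_{(j+1)\omega}$ contains the $1/\omega$-neighbourhood of $\mathcal U_{j\omega}$.

**(F3) Normalisation.** For an admissible $c$ and $\|x-c\|\le\sqrt D/10$, we have $|x\cdot x-\|c\|^2|\le\|c\|^2/2$. Hence $\rho(x)=\sqrt D\,x/\sqrt{x\cdot x}$ is holomorphic there, and is a bounded scalar multiple of $x$. On the ball of half that radius, Cauchy's estimates give $\|\rho'\|\le C$ and $\|\rho''\|\le C/\sqrt D$. If $\|c\|=\sqrt D$, then $\rho'(c)=I-cc^T/D$.

**(F4) Real attention.** Suppose that the queries, keys and values of a head lie in a ball of radius $R$ about the origin, and that each moves by at most $b$ within it. Then the output moves by at most $(1+4R^2)b$. Indeed, its derivative is the softmax mean of the derivative of the values, plus the softmax covariance of the values with the derivative of the logits. Estimates of this kind appear in [9, 14].

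**(F5) GELU.** For real $t$,

$$
\sigma(t)-\sigma(-t)=t,\qquad \sigma(t)+\sigma(-t)=\sqrt{2/\pi}\,t^2+O(t^4),\qquad |\sigma(t)-t_+|\le1 .
$$

Also $|\sigma(t)|\le|t|$ and $|\sigma'(t)|\le2$. For $g\sim\mathcal N(0,1)$, we have $\mathbb E\sigma(g)=1/(2\sqrt\pi)$ and $\mathbb E\sigma'(g)=1/2$. Finally, $\sigma$ is entire, and integration along a vertical line gives $|\Phi(a+ib)|\le1+|b|e^{b^2/2}$.

## Appendix B: Expansions of Random Attention

**Proof of Lemma 1.** Let $x$ be a token of a sequence in $c+\mathcal U_{8\omega}(\mathcal S)$. By (F3), the vector $\rho(x)-\rho(c)$ has norm $O(\omega^2)$ and lies within $O(1/\omega)$ of the complex span of $\mathcal S+\mathbb Rc$. Therefore every slice or row $Y$ in the definition of a good block satisfies

$$
\|Y\rho(c)\|\le3\sqrt\omega,\qquad \|Y(\rho(x)-\rho(c))\|\le C/\omega. \tag{6}
$$

The MLP pre-activations thus have modulus at most $4\sqrt\omega$, and their imaginary parts lie in $[-1,1]$. By (F5), $\|\mathcal M\|\le C\sqrt{\omega D}$.

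For two such tokens, put

$$
\beta_h(x,x')=\exp\Big(Q_h\rho(x)\cdot K_h\big(\rho(x')-\rho(c)\big)/\sqrt k\Big)-1 .
$$

By (6), $|\beta_h|\le C/\sqrt\omega\le1/2$. After cancelling a common factor in (1), head $h$ at token $x=x^i$ equals

$$
\frac{\int(1+\beta_h(x,x_0))V_h\rho(x_0)\,d\mu_i(x_0)}{1+\int\beta_h(x,x')\,d\mu_i(x')}.
$$

The denominator does not vanish, so $\mathcal A$ is holomorphic. Expanding its inverse as a geometric series gives (4), where $a_n$ is $O$ applied to the concatenation over $h$ of

$$
(-1)^n(1+\beta_h(x,x_0))\,V_h\rho(x_0)\prod_{l=1}^n\beta_h(x,x_l).
$$

By (6), $\|a_n\|\le C2^{-n}\sqrt{\omega D}$. Now (F2) bounds the Lipschitz constants on the smaller tube, at the cost of a factor $\omega$. The claims follow because $C\omega^{3/2}\sqrt D\le D/\omega$. ∎

**Proof of Lemma 2.** Since $\mathcal T\supseteq\mathcal S$, the projection $P_{\mathcal T}$ preserves $\mathcal U_1(\mathcal S)$. We may therefore assume that all tokens of $\Delta$ lie in $\mathcal T$.

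*Step One: Truncation.* The function $t\mapsto\Psi_t(t\Delta)$ is holomorphic and bounded by $D$ for $|t|<\omega$. Put $g=100(2\kappa+1)$. At $t=1$, its Taylor polynomial of degree $g$ has error at most

$$
D\sum_{j>g}\omega^{-j}\le D\omega^{-g}=D^{-2\kappa}\le\alpha^2 .
$$

It remains to confine this polynomial to a small subspace.

*Step Two: The Taylor coefficients.* For a scalar sequence $\phi$, let $(\operatorname{Av}\phi)^i$ be its average over $\mathcal N_i$. Fix a basis of $\mathcal T$. A *pattern* is a formal expression built from $1$ and the coordinates of $\Delta$ by products and applications of $\operatorname{Av}$, with $\operatorname{Av}1=1$. Its *degree* is its number of coordinate factors. Its *height* is the nesting depth of $\operatorname{Av}$.

For $e\in\{0,1\}$, let $\mathfrak A_e$ consist of the formal series in terms $\tau^j\phi$, where $\phi$ is a pattern of height at most $j+e$. The coefficients are real and independent of $\Delta$, $N$ and the sets $\mathcal N_i$. Only finitely many terms have a given value of $j+\deg\phi$.

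The height of a product is the maximum of the heights. Hence each $\mathfrak A_e$ is closed under sums, products, and substitution of series without constant term into power series. Moreover,

$$
\operatorname{Av}\mathfrak A_0\subseteq\mathfrak A_1,\qquad \tau\mathfrak A_1\subseteq\mathfrak A_0 .
$$

We claim that every coordinate of the centred state lies in $\mathfrak A_0$. This is true initially. An MLP sublayer preserves the claim, as it is a tokenwise analytic map.

In an attention sublayer, the numerator and denominator of a head are averages over $j$ of analytic functions of the centred tokens $i$ and $j$. Each monomial in these two tokens factorises, so both averages lie in $\mathfrak A_1$. The denominator has a positive constant term, so the ratio also lies in $\mathfrak A_1$. Multiplication by $\tau$ returns the increment to $\mathfrak A_0$, which proves the claim.

*Step Three: Counting.* The Taylor polynomial from Step One therefore equals $\sum_\phi\phi(\Delta)\,b_\phi$ at $t=1$, for fixed vectors $b_\phi\in\mathbb R^D$. The sum runs over patterns of degree and height at most $g$. Such a pattern is a rooted tree of bounded size with at most $g$ leaves, each labelled by a coordinate. There are at most $C(1+\dim\mathcal T)^g$ of them. Take $\mathcal T'$ to be the span of $\mathcal S$ and the $b_\phi$. ∎

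## Appendix C: A Stochastic Approximation Uniform in the Context

**Lemma 8.** *Let $\xi_1,\dots,\xi_m$ be independent, mean-zero random maps from the sequences of length $n$ in $\mathcal U_{7\omega}(\mathcal S)$ to $\mathbb C^D$. Suppose that each is bounded by $b$ and is $b$-Lipschitz. With probability at least $1-e^{-Dn}$,*

$$
\sup\Big\|\sum_r\xi_r\Big\|\le2bD^{3/2}\sqrt{nm}.
$$

**Proof.** The domain lies in a ball of radius $D$ in a normed space of real dimension $2Dn$. It therefore has a $1/m$-net of size at most $(3Dm)^{2Dn}$. By Hoeffding's inequality, a given real coordinate of the sum at a given point exceeds $bD\sqrt{nm}$ in modulus with probability at most $2e^{-D^2n/2}$. Since $m=D^{14}$, a union bound over the net and the $2D$ coordinates gives failure probability at most $e^{-Dn}$. Passing from the net to the whole domain adds at most $b$. ∎

**Proof of Lemma 3.** Let $\chi_r\in\{0,1\}$ indicate that block $r$ is retained. Products with $\chi_r$ are understood to vanish when the block is not good.

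*Step One: The mean increment.* Let $x$ be real and $y=\rho(x)$. For a row $w$ of $W$, the variable $w\cdot y$ is standard normal. By (F5) and Gaussian integration by parts,

$$
\mathbb E\sigma(w\cdot y)=\frac1{2\sqrt\pi},\qquad \mathbb E[w\,\sigma(w\cdot y)]=\frac y{2D}.
$$

Also $\mathbb E[\operatorname{tr}(U^TT)U]=T/(4D)$ for any fixed $T$, and $\mathbb E\mathcal M(x)=0$. Hence

$$
\mathbb E\Big[\frac{1+\psi}2\mathcal M(x)\Big]=\frac{M\rho(x)+v}{2sD^3}=\frac{M\rho(x)+v}{\alpha m}. \tag{7}
$$

On the complex ball $\|x-c\|<8\omega^2$, the imaginary part of $w\cdot\rho(x)$ is Gaussian with variance $O(\omega^4/D)$. By (F5), the integrand in (7) has second moment at most $D^C$ there. Its expectation is thus holomorphic, and (7) extends to this ball by the identity theorem.

By the Cauchy–Schwarz inequality and (F1), discarding the blocks that are not good changes the expectation by at most $D^Ce^{-\omega/6}$. Consequently,

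$$
\alpha m\,\mathbb E[\chi_r\mathcal M_r(x)]=M\rho(x)+v+O(s/D).
$$

*Step Two: Concentration.* Apply Lemma 8 with one token to $\chi_r\mathcal M_r-\mathbb E[\chi_r\mathcal M_r]$. Since $\alpha D^3\sqrt m=2s/D$, we obtain

$$
\alpha\sum_r\chi_r\mathcal M_r(X)=M\rho(X)+v+O(s/D) \tag{8}
$$

uniformly on $c+\mathcal U_{7\omega}(\mathcal S)$.

The selection rule is invariant under $O\mapsto-O$, so the functions $\chi_ra_{n,r}$ from (4) have mean zero. Apply Lemma 8 to them with $n+2$ tokens, for every $n\ge0$. An integral against a product of probability measures is bounded by the supremum of its integrand. Therefore, for $|\tau|<\omega$,

$$
\Big\|\alpha\tau\sum_r\chi_r\mathcal A_r(X)\Big\|\le\alpha\sum_{n\ge0}2^{1-n}D^{5/2}\sqrt{(n+2)m}=O(s/D) \tag{9}
$$

on the same tube, for all $N$. The total failure probability is at most $2e^{-D}$.

*Step Three: Freezing the state.* Start from $\Delta\in\mathcal U_{6\omega}(\mathcal S)$. By Lemma 1 and induction over the at most $2m$ sublayers, the centre and the centred state move by $O(m\alpha D)=O(D^{-5})$. All arguments therefore stay in $c+\mathcal U_{7\omega}(\mathcal S)$, and $\Psi_\tau$ is holomorphic.

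Replacing each argument by its value at the start of the group changes the total increments by

$$
O\big((m\alpha D)^2\big)=O(\alpha^2D^{30})=O(s/D),
$$

where we used $\alpha\le D^{-20}$. Applying (8) and (9) at $c$ and at $c+\Delta$ completes the proof. ∎

## Appendix D: Realising Linear Maps

**Proof of Lemma 4.**

*Step One: Factorisation.* Write $G=RS$, with $S\succeq0$ and $R$ orthogonal. As $G$ is singular, we may take $\det R=1$. Obtain $S'$ from $S$ by raising all eigenvalues below $1/D$ to $1/D$.

The positive part of $\log S'$ is singular, and its negative part is a sum of two commuting singular negative semidefinite matrices. Splitting the rotation planes of $R$ into two families then gives

$$
RS'=e^{M_5}e^{M_4}e^{M_3}e^{M_2}e^{M_1}.
$$

Each $M_a$ is singular and has norm at most $\omega$. The matrices $M_1,M_2$ are negative semidefinite, $M_3$ is positive semidefinite with $\|M_3\|\le\log\lambda$, and $M_4,M_5$ are antisymmetric. Choose $u_a\in\ker M_a$ with $\|u_a\|=\sqrt D$.

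*Step Two: The schedule.* Put $n=\lceil1/s\rceil$, and divide the segment into eleven phases of $n$ groups. In the six odd phases, a nominal centre travels through $c,u_1,\dots,u_5,c^+$. Each leg is traversed at constant speed along a path of length at most $4\sqrt D$, within the shell $0.9\sqrt D\le\|x\|\le1.1\sqrt D$. During phase $2a$, the nominal centre stays at $u_a$.

Let $\bar z_j$ and $z_j$ be the nominal and actual centres entering group $j$. Put $M^{(j)}=M_a/n$ in phase $2a$, and $M^{(j)}=0$ in odd phases. Write $T_j=I+M^{(j)}$. Apply Lemma 3 to group $j$, with centre $z_j$, matrix $M^{(j)}$, and

$$
\mathcal S_j=T_{j-1}\cdots T_1\mathcal S,\qquad v=\bar z_{j+1}-z_j-M^{(j)}\rho(z_j).
$$

By induction, $z_j=\bar z_j+O(s/D)$ and $\|v\|\le Cs\omega\sqrt D\le sD$. This proves the first claim. The probability that some group fails is at most $22ne^{-D}\le e^{-D/2}$.

*Step Three: Composition.* By (F3), $M_a\rho'(u_a)=M_a$. Lemma 3, (F2) and (F3) therefore show that the derivative of the centred map of group $j$ is within

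$$
\theta=Cs\omega^3/\sqrt D
$$

of $T_j$ on $\mathcal U_{5\omega}(\mathcal S_j)$. The properties of the $M_a$ give $\prod_j\max\{1,\|T_j\|\}\le2\lambda$.

Suppose that every trajectory starting in $\mathcal U_{\omega/\lambda}(\mathcal S)$ enters each group $i\le j$ in $\mathcal U_{3\omega}(\mathcal S_i)$. This holds for $j=1$. By the chain rule, the derivative of the composition of the first $j$ groups differs from $T_j\cdots T_1$ by at most

$$
2\lambda\big((1+\theta)^j-1\big)\le C\lambda D^{-0.47}. \tag{10}
$$

The composition fixes the origin, and its domain is convex. Its image therefore lies within $O(D^{-0.45})$ of $\mathcal U_{2\omega}(\mathcal S_{j+1})$, and hence in $\mathcal U_{3\omega}(\mathcal S_{j+1})$. This closes the induction and also proves holomorphy.

Finally, $(I+M_a/n)^n=e^{M_a}(I+O(\omega^2/n))$ and $\|RS'-G\|\le1/D$. The full product of the $T_j$ is thus $G+O(\lambda/D)$. Together with (10), this proves the second claim. ∎

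## Appendix E: Isolating One Block

**Proof of Lemma 5.** Put $J=8\kappa$, so that $\eta^J\le\alpha^2$. We use $J+1$ segments, then one retained block (the pivot), and then $J+2$ further segments. All positions are deterministic. Choose $C_1$ so large that each of the finitely many quantities $q^C$ below is at most $\omega/2$. Write $Z=P\Delta$.

*Step One: Encoding.* Match the heads and hidden neurons of the gate with the first heads and neurons of the pivot. Let $Y$ stack the corresponding rows of the pivot's $Q,K,V,W$, and let $Y_*$ stack $Q_*,K_*,V_*,W_*$. Let $\Theta$ collect the corresponding columns of $O$ and $U$. Setting $Y$ and $\Theta$ to zero defines the *truncated pivot*. These three objects are independent.

By (F1), the singular values of $Y$ and $\Theta$ lie in $[1/3,2]$, except with probability $O(e^{-\omega})$. Put $E=Y^+Y_*$. Then $YE=Y_*$ and $\|E\|\le6q$, and the range of $E$ lies in the row space $\mathcal E$ of $Y$. Choose $c_*\in\ker Y$ of norm $\sqrt D$, as a function of $Y$. Every segment except the last uses $c^+=c_*$.

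Starting from the centre $c_0$, apply Lemma 4 with $G=EP$, $\lambda=6q$ and $\mathcal S=\mathbb R^p$. The centred state becomes

$$
EZ+O(q^C\eta). \tag{11}
$$

Any state of this form lies in $\mathcal U_1(\mathcal E)$.

*Step Two: Flattening.* Apply $J$ segments with $G=P_{\mathcal E}$, $\lambda=1$ and $\mathcal S=\mathcal E$. Each preserves the form (11). Starting from $\mathcal T_0=\mathcal E$, let Lemma 2 produce $\mathcal T_{j+1}$ from $\mathcal T_j$ and the next segment. Since $J$ is constant, all these subspaces have dimension at most $q^C$.

Let $\Delta'$ be the input to that segment, and let $\Psi$ be its centred map. Since $\mathcal E\subseteq\mathcal T_j$, the matrix $G$ annihilates $\Delta'-P_{\mathcal T_j}\Delta'$. Hence

$$
\operatorname{dist}(\Psi(\Delta'),\mathcal T_{j+1})\le\alpha^2+\|\Psi(\Delta')-\Psi(P_{\mathcal T_j}\Delta')\|\le\alpha^2+\eta\operatorname{dist}(\Delta',\mathcal T_j).
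$$

The centred state entering the pivot therefore satisfies (11) and lies within $3\alpha^2$ of $\mathcal T_J$. Its centre $c_{\rm in}$ is within $1/D$ of $c_*$.

*Step Three: The pivot.* The pair $(c_{\rm in},\mathcal E)$ is independent of the truncated pivot. By (F1), the truncated pivot is good for this pair, except with probability $e^{-\omega/3}$. By Lemma 1, its centred map is holomorphic on $\{|\tau|<\omega\}\times\mathcal U_\omega(\mathcal E)$, and differs from the identity by a $3\alpha D$-Lipschitz map.

From now on, we measure states relative to the outgoing centre of the *truncated* pivot. Let $\widetilde\Delta_0$ be its centred output, which again satisfies (11). Lemma 2 gives a subspace $\mathcal V_0\supseteq\mathcal E$ of dimension at most $q^C$ with

$$
\operatorname{dist}(\widetilde\Delta_0,\mathcal V_0)\le7\alpha^2 .
$$

We next compare the true pivot with the truncated one. The input $X$ to either sublayer of the true pivot equals $c_*+EZ+O(q^C\eta)$. Every token of $X$ has norm $\sqrt D+O(q^2)$. Since $Yc_*=0$, it follows that

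$$
Y\rho(X)=Y_*Z+O(q^C\eta).
$$

By (F4) and (F5), the matched heads and neurons output $y(Z)+O(q^C\eta)$, where

$$
y(Z)=\big(\Gamma_*(Z),\sigma(W_*Z)\big),\qquad \|y(Z)\|\le q^C .
$$

The unmatched heads are identical in the two blocks. The inputs to the two MLP sublayers differ by $O(\alpha q^C)$, so the increments of the unmatched neurons differ by $O(\alpha^2Dq^C)$. The centred output $\Delta_0$ of the true pivot therefore satisfies

$$
\Delta_0-\widetilde\Delta_0=\alpha\Theta y(Z)+O(\alpha q^C\eta). \tag{12}
$$

*Step Four: Erasing.* For $j=0,\dots,J-1$, apply a segment with $G_j=I-P_{\mathcal V_j}$, $\lambda=1$ and $\mathcal S=\mathcal E$. Let Lemma 2 produce $\mathcal V_{j+1}$ from $\mathcal V_j$ and this segment. Denote the successive images of $\Delta_0$ and $\widetilde\Delta_0$ by $\Delta_j$ and $\widetilde\Delta_j$. Both have norm $O(q^C\eta)$ after the first segment, so all of them lie in $\mathcal U_1(\mathcal E)$.

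Put $\delta_j=\operatorname{dist}(\widetilde\Delta_j,\mathcal V_j)$. Lemmas 2 and 4 give

$$
\delta_{j+1}\le2\delta_j+\alpha^2,\qquad \|\widetilde\Delta_{j+1}\|\le\delta_j+\eta\|\widetilde\Delta_j\| .
$$

Thus $\delta_j=O(\alpha^2)$ and $\widetilde\Delta_J=O(q^C\alpha^2)$.

No centre, selection or subspace defined so far depends on $\Theta$. Since $\dim\mathcal V_j\le q^C\le\omega$, (F1) gives

$$
\|P_{\mathcal V_j}\Theta\|\le3\sqrt{\omega/D}\le\eta
$$

for every $j<J$, except with probability $Je^{-\omega/2}$. Hence $G_j\Theta=\Theta+O(\eta)$. The Lipschitz bound of Lemma 4 gives

$$
\Delta_{j+1}-\widetilde\Delta_{j+1}=G_j(\Delta_j-\widetilde\Delta_j)+O\big(\eta\|\Delta_j-\widetilde\Delta_j\|\big).
$$

Relation (12) therefore persists through all $J$ segments, and

$$
\Delta_J=\alpha\Theta y(Z)+O(\alpha q^C\eta).
$$

*Step Five: Decoding.* Apply a segment with $G=[O_*\ \ U_*]\Theta^+$, viewed as a map into $\mathbb R^p\subseteq\mathbb R^D$, with $\lambda=6q$ and $\mathcal S=\{0\}$. Its input has norm $O(\alpha q^C)$, and so lies in the required tube. Its output is

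$$
\alpha\mathcal G(Z)+O(\alpha q^C\eta)\in\mathcal U_\alpha(\mathbb R^p).
$$

The last segment uses $G=P/\alpha$, $\lambda=1/\alpha$, $\mathcal S=\mathbb R^p$ and $c^+=c_0$. The final uncentred state is $c_0+\mathcal G(Z)+O(q^C\eta)$, and this error is at most $D^{-1/5}$. The failure probabilities sum to at most $e^{-\omega/4}$. ∎

## Appendix F: Proof of Theorem 6

Put $\varepsilon'=\varepsilon/(4\ell\Lambda)$ and $R=B+2\ell(dB^2+1)$. Let $f_1,\dots,f_{2\ell}$ be the target sublayers. Since $\|\rho_*\|\le\sqrt d$, each $f_j$ moves its input by at most $dB^2$.

*Step One: Compiling the target.* Take $p=2d+2$, and write a token as $(\zeta,1,u,y)$ with $\zeta,y\in\mathbb R^d$. A target sublayer is the composition of the four operations

$$
u\leftarrow\|\zeta\|^2/d,\qquad u\leftarrow(\varepsilon_0+u_+)^{-1/2},\qquad y\leftarrow u\zeta,\qquad \zeta\leftarrow\zeta+\text{(attention or MLP of }y).
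$$

The first operation discards the previous values of $u$ and $y$. All other unchanged coordinates are copied.

By (F5), two neurons copy a coordinate exactly, so the last operation is a gate. For the first and third, use

$$
\sqrt{\pi/2}\;b^{-2}\big(\sigma(bt)+\sigma(-bt)\big)=t^2+O(b^2t^4)
$$

together with polarisation. The second operation is $B^{3/2}$-Lipschitz. Its piecewise linear interpolant is a combination of the constant coordinate and hinges $(u-u_j)_+$. Each hinge is approximated using $|\sigma(bt)/b-t_+|\le1/b$.

These approximations have size polynomial in $B$, $d$, the range and the inverse accuracy. The exact operations have polynomial Lipschitz constants on the relevant ranges. Hence, for some $q=(2d\ell B\Lambda/\varepsilon)^C$, four gates of size $q/2$ reproduce $f_j$ to within $\varepsilon'$ on $\{\|\zeta\|\le R\}$. We may also take $q$ large enough that all intermediate tokens have norm at most $q/2$.

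Pad all gates with zeros to a common shape, and round their entries to multiples of $1/D$. The rounded gates have size $q$. By (F4), on the ball of radius $q$ they are $q^C$-Lipschitz and differ from the original gates by at most $q^C/D$.

*Step Two: Running the gates.* Apply Lemma 5 to the $8\ell$ rounded gates in turn, and delete all remaining blocks. For sufficiently large $C_2$, this uses at most $8\ell C_1D^3/\alpha\le L$ blocks.

The padded input is $c_0+(X,1,0,0)$. Each application of Lemma 5 returns a state within $D^{-1/5}$ of $c_0+\mathbb R^p$, as the next application requires. The constant coordinate drifts by at most $8\ell D^{-1/5}$ in total.

Let $\hat\zeta_j$ denote the first $d$ coordinates after $4j$ gates. These coordinates of $c_0$ vanish. If $\|\hat\zeta_{j-1}\|\le R$, the Lipschitz bounds keep the next four gate inputs in the ball of radius $q$, and give

$$
\|\hat\zeta_j-f_j(\hat\zeta_{j-1})\|\le\varepsilon'+q^CD^{-1/5}\le2\varepsilon' .
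$$

By induction, $\|\hat\zeta_j\|\le B+j(dB^2+1)\le R$, so this holds for every $j$. Telescoping with Assumption 2 yields

$$
\|\mathcal F_I(X)-\mathcal F_*(X)\|\le\sum_{j=1}^{2\ell}\Lambda\|\hat\zeta_j-f_j(\hat\zeta_{j-1})\|\le4\ell\Lambda\varepsilon'=\varepsilon .
$$

*Step Three: Uniformity and running time.* There are at most $(3qD)^{48\ell q^2}\le e^{\omega/100}$ lists of rounded gates. Each fails with probability at most $8\ell e^{-\omega/4}$. All targets are therefore handled simultaneously, except with probability at most $e^{-\omega/5}\le\exp(-D^{1/200})$.

The algorithm inspects at most $D^{\kappa+4}$ blocks. It propagates centres, computes matrix decompositions, and evaluates (5). It obtains the subspaces of Lemma 2 by arithmetic on power series truncated at constant degree, which have polynomially many terms. The total number of operations is at most $D^C$. ∎

## Appendix G: Proof of Proposition 7

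For one token, the two sublayers add $\alpha OV\rho(x)$ and $\alpha U\sigma(W\rho(x))$. By (F1), all matrices have norm at most $4$, except with probability $6Le^{-D/2}$.

Condition on all the matrices $V$ and $W$, assuming that they satisfy this bound. Fix $I$, the input $0$, and a unit vector $u$. The displacement in direction $u$ is a martingale with at most $2L$ conditionally Gaussian increments, each of variance at most $16\alpha^2$. By the exponential maximal inequality, it ever exceeds $\sqrt D/8$ with probability at most $e^{-DL/4096}$.

Take a union bound over the $2^L$ sets $I$ and a $1/2$-net of the sphere with at most $5^D$ points. With probability tending to one, every pruned trajectory from the input $0$ stays within $\sqrt D/4$ of its starting point, whose norm is $\sqrt{D-d}$.

On $\{\|x\|\ge\sqrt D/2\}$, the map $\rho$ is $2$-Lipschitz, so both residual branches are $64$-Lipschitz. By induction over the sublayers, trajectories from the unit ball remain in this region for large $D$. Distances between them grow by a factor of at most $(1+64\alpha)^{2L}\le e^{128}$. ∎
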